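# Global Convergence of Independent Vector Analysis with Many Frequency Bins via One Global Surrogate Step

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove a global convergence theorem for auxiliary function based independent vector analysis (AuxIVA) with the Laplace contrast. There are $M$ sources, $F$ frequency bins and $N$ frames, and the noiseless mixing matrices are arbitrary and invertible. The sources are independent sub-Gaussian variables modulated by envelopes that are shared across bins, bounded above and below, and pairwise separated. We assume that $\min(N,F)$ exceeds a polynomial in $M$, $\log(NF)$, the model constants and the inverse failure probability.

From a whitened Gaussian random start, AuxIVA with exact surrogate minimization then separates all bins, in a common order, in its first iteration. It converges to the global minimizer of the empirical cost, which is unique up to symmetries. The error after $t$ iterations is at most $\delta^t$, where $\delta$ is $\min(N,F)^{-1/2}$ times a polynomial in the same quantities. The same holds for iterative projection with adjustment (IPA) with output rescaling, provided that its first sweep is preceded by one generalized eigendecomposition and one linear assignment per bin. In contrast, the worst-case local rate of iterative projection does not vanish as $N$ and $F$ grow. A three-source population example shows that IPA alone can be trapped where an exact step succeeds.

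## I. Introduction

Blind source separation recovers unknown signals from their mixtures. In audio, it is usually done in the time-frequency domain, where one convolutive mixture becomes $F$ instantaneous ones. Independent vector analysis (IVA) [1], [2] separates them jointly, so that the outputs should come in the same order in every bin.

A standard algorithm for its non-convex cost is the majorization-minimization method AuxIVA [3]. Each iteration calls for the minimization of a surrogate, a task known as the SeDJoCo problem [4]. For two sources this has a closed-form solution [5]. For more, one uses block updates such as iterative projection (IP) [3], [6], iterative source steering (ISS) [7], or Scheibler's iterative projection with adjustment (IPA) [8].

The experiments in [8] leave three facts unexplained. AuxIVA usually finds the true demixing matrices, but not always. IPA needs far fewer iterations than IP. Finally, repeating IPA until the surrogate is stationary brings no further gain.

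Existing theory covers monotone descent [3], identifiability and performance bounds [9], and the local stability of solutions [10]. Convergence to a critical point is known for a proximal method for Gaussian IVA [11]. Global results exist for other criteria, such as kurtosis with deflation [12]. We know of no proof that AuxIVA reaches its global minimizer from an uninformed start, even for two sources.

In this work, we give such a proof for any number of sources, under the envelope model of Section II and for sufficiently large $N$ and $F$. The number of frames may be polylogarithmic in the number of bins. The first surrogate must be minimized globally, or at least as well as by an explicit matrix that we describe. After that, one IPA sweep and a rescaling per iteration suffice.

The mechanism is as follows. At a random start, the output envelopes differ only by fluctuations of order $F^{-1/2}$. These fluctuations are common to all bins and define a single random assignment problem. Sampling noise affects the choice of assignment only after multiplication by the same small factor. A global minimizer of the surrogate follows even a very weak preference, so all bins select the same permutation at once.

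We also identify the source of IPA's local speed. An IPA step cancels a row and a column of the SeDJoCo residual and barely changes the rest. An IP step cancels a column but moves part of it into a row.

Several ingredients come from earlier work. Separation by generalized eigenvectors is classical [13], as are identification from variance profiles [14] and alignment of bins by envelopes [15]. Permutations were used to correct suboptimal SeDJoCo solutions in [16]. The pairwise structure behind our local analysis is that of the ICA Hessian [17], and our tie-breaking argument follows the isolation lemma [18].

The polynomial factors in our bounds are not optimized. The theorems do not cover the synthetic experiment of [8], where $F=6$. We also do not decide whether IPA without the initial global step succeeds from a random start.

Section II fixes the model. Section III states the convergence theorems, and Section IV proves them. Section V treats the limits of local updates, and Section VI concludes.

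## II. Background

We observe
$$x_{fn}=A_fs_{fn}\in\mathbb C^M,\qquad f=1,\dots,F,\quad n=1,\dots,N,$$
where $M,N,F\ge2$ and the $A_f$ are deterministic and invertible. The demixing matrix $W_f$ has rows $w_{kf}^H$, and $\mathcal W=(W_f)_f$.

Dropping the index $n$ denotes a sequence over frames. We write $\langle a\rangle=N^{-1}\sum_na_n$ and $\|a\|_N=\langle|a|^2\rangle^{1/2}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $e_k$ is the $k$th basis vector. Fix $\kappa\ge2$.

**Assumption 1 (Source model).** We have $s_{kfn}=\sigma_{kn}g_{kfn}$, where the $g_{kfn}$ are independent and satisfy $\mathbb Eg=0$, $\mathbb E|g|^2=1$ and $\mathbb Ee^{|g|^2/\kappa}\le2$.

**Assumption 2 (Envelopes).** The $\sigma_{kn}$ are deterministic, with
$$\langle\sigma_k\rangle=1,\qquad \kappa^{-1}\le\sigma_{kn}\le\kappa,\qquad \|\sigma_k-\sigma_m\|_N\ge\kappa^{-1}\quad(k\ne m).$$

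The scale and spectral shape of each source are absorbed in $A_f$. Random envelopes independent of $g$ are covered by conditioning, and may depend on each other. We put $\tau_k=\sigma_k^2$.

### A. Independent Vector Analysis

Up to constants and a common scaling of $\mathcal W$, the IVA cost with the Laplace contrast is
$$\ell(\mathcal W)=2\sum_k\langle r_k\rangle-\frac1F\sum_f\log|\det W_f|^2,\qquad r_{kn}^2=\frac1F\sum_f|w_{kf}^Hx_{fn}|^2. \tag{1}$$
Its *symmetries* are the multiplication of any filter by a phase, and a permutation of the rows common to all bins. We call $\mathcal W$ *normalized* if $\langle r_k\rangle=1$ for all $k$. Dividing every $w_{kf}$ by $\langle r_k\rangle$ normalizes $\mathcal W$ and minimizes $\ell$ over the $M$ output scales.

### B. Auxiliary Function Based IVA

At a point where all $r_{kn}>0$, define the surrogate
$$Q_f(W)=\sum_kw_k^HV_{kf}w_k-\log|\det W|^2,\qquad V_{kf}=\langle x_fx_f^H/r_k\rangle. \tag{2}$$
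The inequality $2r'\le r'^2/r+r$ gives
$$\ell(\mathcal W')-\ell(\mathcal W)\le\frac1F\sum_f\big[Q_f(W_f')-Q_f(W_f)\big]. \tag{3}$$

We omit $f$ when discussing a single bin. Put $U_k=WV_kW^H$. For an update $W\gets TW$, where $T$ has rows $t_k^H$, the surrogate is, up to a constant,
$$J(T)=\sum_kt_k^HU_kt_k-\log|\det T|^2. \tag{4}$$

The $k$th *IPA step* minimizes $J$ globally over matrices that agree with $I$ outside row $k$ and column $k$. Its computation is the subject of [8]. The $k$th *IP step* frees only row $k$, and the ISS step frees only column $k$. A *sweep* performs the steps $k=1,\dots,M$ in order.

The *residual* $R$ has entries $R_{mk}=(U_k-I)_{mk}$. It vanishes exactly at the stationary points of the surrogate.

## III. Global Convergence

We first extend the two-source formula of [5] to a candidate $\widehat W$ for any $M$. Choose $\widetilde W$, with rows $\tilde w_j^H$, such that $\widetilde WV_1\widetilde W^H=I$ and $\widetilde WV_2\widetilde W^H$ is diagonal. Then set
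$$\pi\in\arg\min_{\pi}\sum_k\log\big(\tilde w_{\pi(k)}^HV_k\tilde w_{\pi(k)}\big),\qquad \hat w_k=\frac{\tilde w_{\pi(k)}}{(\tilde w_{\pi(k)}^HV_k\tilde w_{\pi(k)})^{1/2}}, \tag{5}$$
where $\pi$ ranges over permutations. This takes one generalized eigendecomposition and one linear assignment.

**Algorithm 1.** Start from $W_f^{(0)}=G_f\langle x_fx_f^H\rangle^{-1/2}$, where the $G_f$ have independent standard complex Gaussian entries. For $t=1,2,\dots$:

1. Compute the $V_{kf}$ from $\mathcal W^{(t-1)}$.
2. Replace each $W_f$ by any matrix with no larger value of $Q_f$. When $t=1$, this value must also be at most $Q_f(\widehat W_f)$.
3. Apply one IPA sweep in each bin.
4. Normalize, and call the result $\mathcal W^{(t)}$.

Two choices in step 2 are of main interest.

- *Exact AuxIVA* always takes a global minimizer of $Q_f$. Step 3 may then be skipped, and step 4 affects only the output scales.
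- *IPA with one global step* takes the better of $W_f^{(0)}$ and $\widehat W_f$ when $t=1$, and does nothing in step 2 afterwards.

Let $\rho_t$ be the largest modulus of a residual entry of $\mathcal W^{(t)}$ over all bins, with the $V_{kf}$ computed from $\mathcal W^{(t)}$.

**Theorem 1 (Random start).** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, let $0<\alpha<1$, and put*
$$K=\frac{M\kappa\log(NF)}{\alpha},\qquad \delta=\frac{K^C}{\sqrt{\min(N,F)}}.$$
*If $\delta\le1/2$, then the following hold with probability at least $1-\alpha$ over the sources and the start.*

1. *The cost (1) has a global minimizer $\mathcal W^\star$, unique up to symmetries. It can be chosen so that $\max_f\|W_f^\star A_f-I\|\le\delta$.*
2. *For every run of Algorithm 1, there are a permutation matrix $\Pi$ and diagonal unitary matrices $\Phi_f^{(t)}$ such that, for all $t\ge1$,*
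$$\max_f\big\|\big(\Phi_f^{(t)}\Pi W_f^{(t)}-W_f^\star\big)A_f\big\|\le\delta^t,\qquad \rho_{t+1}\le\delta\rho_t .$$

The second theorem concerns deterministic starts, such as the customary $W_f^{(0)}=I$.

**Theorem 2 (Deterministic start).** *Keep the hypotheses of Theorem 1, but let the $W_f^{(0)}$ be deterministic and invertible, with all rows of $W_f^{(0)}A_f$ of norm in $[\kappa^{-1},\kappa]$. Define*
$$p_{kj}=\frac1F\sum_f|(W_f^{(0)}A_f)_{kj}|^2,\qquad \hat r_k^2=\sum_jp_{kj}\tau_j,\qquad \hat c_{kj}=\langle\tau_j/\hat r_k\rangle. \tag{6}$$
*Suppose that one permutation makes $\sum_k\log\hat c_{k\pi(k)}$ smaller, by at least $\kappa^{-1}$, than every other permutation does. Then the conclusions of Theorem 1 hold, with the same probability, for all runs that minimize the first surrogate exactly.*

Thus only the frequency-averaged powers must avoid a tie. No individual bin needs to be close to separation.

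### A. Computational Complexity

Forming the $V_{kf}$ costs $O(M^3NF)$ per iteration. With the usual operation counts for eigenproblems, an IPA sweep costs $O(M^4F)$ [8], and so does (5). IPA with one global step therefore has the same order of cost per iteration as IPA. Under Theorem 1, it reaches accuracy $\xi<1$ in $\lceil\log\xi/\log\delta\rceil$ iterations.

## IV. Proofs of Theorems 1 and 2

### A. Conventions and Tools

Put $\varepsilon=\min(N,F)^{-1/2}$. We write $a\lesssim b$, or $a=\tilde O(b)$, if the norm of $a$ is at most $K^cb$ for an absolute constant $c$. A quantity is *small* if it is at most $K^{-c}$ for a sufficiently large absolute $c$. We choose $C$ last, so that every $\tilde O(\sqrt\varepsilon)$ term below is small.

An event is *negligible* if its probability is at most $e^{-K^3}$. We discard fewer than $20M^3NF$ negligible events, whose total probability is below $\alpha/2$.

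In terms of $W_fA_f$, the updates depend only on the sources. Moreover, with $S_f=\langle s_fs_f^H\rangle$, we have $W_f^{(0)}A_f=G_fO_fS_f^{-1/2}$ for a unitary $O_f$ determined by the data. Given the data, $G_fO_f$ has the same law as $G_f$. Hence we may assume $A_f=I$.

Changing the phases of filters maps runs to runs. We therefore always choose the phases so that an update matrix $T$ has a nonnegative diagonal.

Define
$$D_n=\operatorname{diag}(\tau_{1n},\dots,\tau_{Mn}),\qquad Z_{fn}=s_{fn}s_{fn}^H-D_n,\qquad \omega^2=\sum_j\tau_j/\langle\tau_j\rangle .$$
The next three lemmas are proved in the appendices.

**Lemma 1 (Concentration).** *Outside negligible events, the following hold.*

*(a) For all $f,n$, $\|s_{fn}\|\lesssim1$. For all $n$, $F^{-1}\sum_fZ_{fn}=\tilde O(\varepsilon)$.*

*(b) For all $f,k$ and $h\in\{1,\,1/\omega,\,1/\sigma_k,\,\tau_k/\omega^3\}$, $\langle hZ_f\rangle=\tilde O(\varepsilon)$.*

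*(c) Simultaneously for all complex sequences $h$ and all matrices $X_f$,*
$$\frac1F\sum_f\|\langle hZ_f\rangle\|^2\lesssim\varepsilon^2\|h\|_N^2,\qquad \Big\|\frac1F\sum_f\operatorname{tr}(X_fZ_f)\Big\|_N\lesssim\varepsilon\max_f\|X_f\| .$$

**Lemma 2 (Nearly diagonal surrogates).** *Let $0<\beta,\gamma\le1$ and $U_k=I+\beta(\Gamma_k+E_k)$. Suppose that $\Gamma_k$ is diagonal, with $k$th entry zero and all other diagonal entries at least $\gamma$. Suppose that $E_k$ is Hermitian with $\|E_k\|\le\gamma/8$. Then every $T$ with nonnegative diagonal and $J(T)\le J(I)$ satisfies*
$$\|T-I\|_{\rm F}\le\frac{16\sqrt M}{\gamma}\max_k\|E_ke_k\| .$$

**Lemma 3 (Assignment potentials).** *Suppose that $\sum_k\gamma_{k\pi(k)}\ge\sum_k\gamma_{kk}+\Delta$ for all permutations $\pi\ne\mathrm{id}$, where $\Delta>0$. Then there are numbers $u_k$ with $|u_k|\le2\max_{ij}|\gamma_{ij}|$ and*
$$\gamma_{kj}-\gamma_{jj}+u_k-u_j\ge\Delta/M\qquad(j\ne k).$$

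We also use two facts about a real polynomial $p\neq0$ of degree at most two in Gaussian variables. With $v=\mathbb Ep^2$ and absolute constants $c_1,c_2>0$,
$$\mathbb P(|p|\ge u\sqrt v)\le c_1e^{-c_2u},\qquad \mathbb P(|p|\le u\sqrt v)\le c_1\sqrt u\qquad(u>0). \tag{7}$$
The first is the Gaussian chaos tail bound [19, Ch. 6]. The second is the Carbery–Wright inequality [20].

From now on, fix data that satisfy Lemma 1.

### B. The First Iteration

*1) Expansion of the surrogate.* Let $\xi_{kf}^H$ be the rows of $G_f$, and put $z_{fn}=S_f^{-1/2}s_{fn}$ and $\beta=F^{-1/2}\le\varepsilon$. At the start,
$$r_{kn}^2=\bar r_n^2+\beta\zeta_{kn},\qquad \bar r_n^2=\frac1F\sum_f\|z_{fn}\|^2,\qquad \zeta_{kn}=\frac1{\sqrt F}\sum_f\big(|\xi_{kf}^Hz_{fn}|^2-\|z_{fn}\|^2\big).$$
By Lemma 1(a,b), $S_f=\langle D\rangle+\tilde O(\varepsilon)$ and $\bar r_n=\omega_n+\tilde O(\varepsilon)$. By (7), all $|\zeta_{kn}|\lesssim1$ outside negligible events. Thus, uniformly in $n$,
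$$\frac1{r_k}=\frac1{\bar r}-\frac{\beta\zeta_k}{2\omega^3}+\tilde O(\beta\varepsilon). \tag{8}$$

For a sequence $h$ determined by the data, $\langle h\zeta_k\rangle$ is a centered Gaussian quadratic polynomial. Its variance is
$$v(h)=\frac1F\sum_{f'}\big\|S_{f'}^{-1/2}\big(\langle hD\rangle+\langle hZ_{f'}\rangle\big)S_{f'}^{-1/2}\big\|_{\rm F}^2. \tag{9}$$

Take $h=(Z_f)_{ij}/\omega^3$. Lemma 1(b) gives $\langle hD\rangle=\tilde O(\varepsilon)$, and Lemma 1(c) bounds the other term, so $v(h)\lesssim\varepsilon^2$. By (7), applied to real and imaginary parts, $\langle\zeta_kZ_f/\omega^3\rangle=\tilde O(\varepsilon)$ for all $k,f$ outside negligible events.

Define
$$\lambda_j=\langle\tau_j/\omega\rangle,\qquad \Lambda=\operatorname{diag}_j(\lambda_j),\qquad \gamma_{kj}=-\frac{\langle\zeta_k\tau_j/\omega^3\rangle}{2\lambda_j}.$$
Then $|\gamma_{kj}|\lesssim1$, and substituting (8) in (2) yields
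$$V_{1f}=\Lambda+\tilde O(\varepsilon),\qquad V_{kf}-V_{1f}=\beta\big[\Lambda\operatorname{diag}_j(\gamma_{kj}-\gamma_{1j})+\tilde O(\varepsilon)\big]. \tag{10}$$
The matrix $(\gamma_{kj})$ does not depend on $f$, and the error in the second equation carries the factor $\beta$.

*2) There are no near ties.* Fix $j\ne l$, and put $b=\tau_j/\lambda_j-\tau_l/\lambda_l$ and $\theta=\sqrt{\lambda_j/\lambda_l}$. Factoring the difference of squares gives $\|\sigma_j-\theta\sigma_l\|_N\lesssim\|b\|_N$. Averaging over $n$ gives $|1-\theta|\lesssim\|b\|_N$. Hence $\|\sigma_j-\sigma_l\|_N\lesssim\|b\|_N$, and Assumption 2 implies $\|b\|_N\gtrsim1$.

For $h=b/\omega^3$, we have $\gamma_{kj}-\gamma_{kl}=-\langle h\zeta_k\rangle/2$ and
$$\langle h\tau_j\rangle/\lambda_j-\langle h\tau_l\rangle/\lambda_l=\langle b^2/\omega^3\rangle\gtrsim1.$$
So $\|\langle hD\rangle\|\gtrsim1$, and (9) with Lemma 1(c) gives $v(h)\gtrsim1$. By (7), for every real $a$ and every $\Delta>0$,
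$$\mathbb P(|\gamma_{kj}-\gamma_{kl}-a|\le\Delta)\lesssim\sqrt\Delta. \tag{11}$$

Given the data, the rows of $(\gamma_{kj})$ are independent. Let $m_{kj}$ be the minimum of $\sum_{i\ne k}\gamma_{i\pi(i)}$ over permutations with $\pi(k)=j$. It does not depend on row $k$.

Suppose that the two best permutations have costs within $\Delta$. They differ at some $k$, so $|\gamma_{kj}+m_{kj}-\gamma_{kl}-m_{kl}|\le\Delta$ for some $j\ne l$. By (11) and a union bound, this has probability $\tilde O(\sqrt\Delta)$. The same bound applies to the event that two of the numbers $\gamma_{2j}-\gamma_{1j}$ are within $\Delta$.

Choose $\Delta=K^{-c}$ so that these two events have total probability at most $\alpha/2$, and discard them. Relabel the sources so that the best permutation is the identity.

*3) All bins make the same choice.* By (10),
$$\beta^{-1}V_{1f}^{-1/2}(V_{2f}-V_{1f})V_{1f}^{-1/2}=\operatorname{diag}_j(\gamma_{2j}-\gamma_{1j})+\tilde O(\varepsilon).$$
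The diagonal entries are $\Delta$-separated, so the eigenvectors are within $\tilde O(\varepsilon)$ of the basis vectors, up to order and phases. Ordering its rows accordingly, $\widetilde W_f=\Lambda^{-1/2}+\tilde O(\varepsilon)$. Since $\widetilde W_fV_{1f}\widetilde W_f^H=I$ exactly, (10) gives
$$\widetilde W_fV_{kf}\widetilde W_f^H=I+\beta\big[\operatorname{diag}_j(\gamma_{kj}-\gamma_{1j})+\tilde O(\varepsilon)\big].$$

The assignment cost in (5) is therefore $\beta[\sum_k\gamma_{k\pi(k)}-\sum_j\gamma_{1j}+\tilde O(\varepsilon)]$. The identity minimizes it in every bin. Consequently $\widehat W_f=\Lambda^{-1/2}+\tilde O(\varepsilon)$, and at $\widehat W_f$,
$$U_k=I+\beta\big[\operatorname{diag}_j(\gamma_{kj}-\gamma_{jj})+\tilde O(\varepsilon)\big].$$

Take the $u_k$ from Lemma 3 and let $\Theta=\operatorname{diag}_k(e^{\beta u_k/2})$. The substitution $T=\Theta T'\Theta^{-1}$ in (4) fixes $I$, preserves the determinant, and replaces $U_k$ by
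$$e^{\beta u_k}\Theta^{-1}U_k\Theta^{-1}=I+\beta\big[\operatorname{diag}_j(\gamma_{kj}-\gamma_{jj}+u_k-u_j)+\tilde O(\varepsilon)\big]. \tag{12}$$
Lemma 2 applies with $\gamma=\Delta/M$. Every matrix whose surrogate value is at most $Q_f(\widehat W_f)$ thus equals $\Lambda^{-1/2}+\tilde O(\varepsilon)$, up to row phases. This includes the output of step 3.

At that point, Lemma 1(a) gives $\langle r_k\rangle=\lambda_k^{-1/2}+\tilde O(\varepsilon)$. After normalization,
$$\max_f\|W_f^{(1)}-I\|\lesssim\varepsilon. \tag{13}$$

### C. The Later Iterations

Call $\mathcal W$ *$\eta$-separating* if $\max_f\|W_f-I\|\le\eta$. Define
$$c_{km}=\langle\tau_m/\sigma_k\rangle=1+\big\langle(\sigma_m-\sigma_k)^2/\sigma_k\big\rangle,\qquad \Lambda_k=\operatorname{diag}_m(c_{km}). \tag{14}$$
Then $c_{kk}=1$, and $1+\kappa^{-3}\le c_{km}\le\kappa^2$ for $m\ne k$.

Whenever all $\|U_k-\Lambda_k\|$ are small, Lemma 2 applies with $\beta=1$ and $\Gamma_k=\Lambda_k-I$. In this case $E_ke_k$ is column $k$ of the residual, so
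$$J(T)\le J(I)\quad\Longrightarrow\quad\|T-I\|\lesssim\|R\|. \tag{15}$$

**Lemma 4 (Stability of the weights).** *Let $\eta\ge\varepsilon$ be small, and let $\mathcal W,\mathcal W'$ be $\eta$-separating, with $d=\max_f\|W_f'-W_f\|$. Then*
$$V_{kf}=\Lambda_k+\tilde O(\eta),\qquad \langle r_k'\rangle V_{kf}'=\langle r_k\rangle V_{kf}+\tilde O(\eta d).$$

*Proof.* By Lemma 1(a), both $r_{kn}$ and $r'_{kn}$ equal $\sigma_{kn}+\tilde O(\eta)$. Lemma 1(b) then gives the first claim.

For the second, put $X_f=w'_{kf}(w'_{kf})^H-w_{kf}w_{kf}^H$, so that
$$(r_k')^2-r_k^2=\frac1F\sum_f\operatorname{tr}\big(X_f(D+Z_f)\big).$$
We have $\|X_f\|=O(d)$ and $(X_f)_{mm}=O(\eta d)$ for $m\ne k$. Let $a=F^{-1}\sum_f(X_f)_{kk}=O(d)$. By Lemma 1(c), the right-hand side is within $\tilde O(\eta d)$ of $a\tau_k$ in $\|\cdot\|_N$.

Since $\tau_k=r_k^2+\tilde O(\eta)$ and $r_k,r_k'\gtrsim1$ pointwise, we obtain $\|r_k'-\sqrt{1+a}\,r_k\|_N\lesssim\eta d$. Hence
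$$\big\|\langle r_k'\rangle/r_k'-\langle r_k\rangle/r_k\big\|_N\lesssim\eta d.$$
Multiplying by $s_fs_f^H$ and averaging proves the claim. ∎

**Lemma 5 (One sweep).** *Suppose that $\|U_k-\Lambda_k\|\le\eta$ for all $k$, with $\eta$ small, and let $\rho=\max_{mk}|R_{mk}|$. One sweep of IPA or IP multiplies $W$ on the left by $I+\tilde O(\rho)$. Up to an error $\tilde O(\eta\rho)$, the final residual is as follows.*

1. *For IPA, it is zero.*
2. *For IP, it is strictly lower triangular, with $(m,k)$ entry*
$$\frac{R_{mk}}{c_{km}c_{mk}}-\frac{\overline{R_{km}}}{c_{mk}}\qquad(m>k).$$

*Proof.* Note that $\rho\le\eta$. Consider a single step with index $k$, and let $R'$ be the residual after it. By (15), $T=I+\tilde O(\rho)$, and so $R'=\tilde O(\rho)$. The Wirtinger derivative of (4) is
$$\frac{\partial J}{\partial T_{mj}}=(U_mt_m)_j-(T^{-1})_{jm}=(T^{-1}R')_{jm}.$$
It vanishes at every free entry $(m,j)$.

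For IPA, the set of free entries is invariant under transposition. Hence row $k$ and column $k$ of $R'$ are $\tilde O(\rho^2)$. For $j,m\ne k$, write $t_j=e_j+q_je_k$, with $q_j=\tilde O(\rho)$. Then
$$R'_{jm}-R_{jm}=\bar q_j(U_m)_{km}+q_m(U_m)_{jk}+\bar q_jq_m(U_m)_{kk}=\tilde O(\eta\rho).$$
Up to $\tilde O(\eta\rho)$, the step thus erases row $k$ and column $k$ and changes nothing else.

For IP, column $k$ of $R'$ is zero, and the entries outside row $k$ and column $k$ are unchanged. For $m\ne k$, up to $\tilde O(\eta\rho)$,
$$0=R'_{mk}=R_{mk}+c_{km}(t_k)_m,\qquad R'_{km}=R_{km}+\overline{(t_k)_m}=R_{km}-\overline{R_{mk}}/c_{km}.$$
Composing these rules over $k=1,\dots,M$ gives the two stated formulas.

It remains to check that the errors do not compound. As long as all residual entries are at most $3\rho$, (15) bounds each step by $\tilde O(\rho)$ with a fixed exponent. Hence $U_k=\Lambda_k+\tilde O(\eta)$ throughout the sweep, again with a fixed exponent. The leading-order rules act on each pair $(R_{km},R_{mk})$ only twice, and produce no entry larger than $2\rho$, because $c_{km}\ge1$. The errors therefore sum to $\tilde O(\eta\rho)\le\rho$, which closes the induction over the steps. ∎

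We now follow a full iteration. Let $\mathcal W^{(t)}$ be normalized and $\eta$-separating, with $\eta\ge\varepsilon$ small. By Lemma 4, $U_k=\Lambda_k+\tilde O(\eta)$ in every bin, so $\rho_t\lesssim\eta$.

By (15), step 2 moves each $W_f$ by $\tilde O(\rho_t)$ and keeps its residual $\tilde O(\rho_t)$. By Lemma 5, step 3 yields $\mathcal W'$, at distance $\tilde O(\rho_t)$ from $\mathcal W^{(t)}$, with residuals $R_f'=\tilde O(\eta\rho_t)$ for the old matrices $V_{kf}$.

Step 4 divides the filters by $\mu_k=\langle r_k'\rangle=1+\tilde O(\rho_t)$. By Lemma 4, the new weighted covariance matrices are $\mu_kV'_{kf}=V_{kf}+\tilde O(\eta\rho_t)$. Therefore
$$R_f^{(t+1)}+I=\operatorname{diag}(\mu)^{-1}(R_f'+I)\operatorname{diag}(\mu)^{-1}+\tilde O(\eta\rho_t).$$
By normalization, each diagonal entry on the left has average one over $f$. Since the diagonal of $R_f'$ is $\tilde O(\eta\rho_t)$, it follows that $\mu_k=1+\tilde O(\eta\rho_t)$. Thus
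$$R_f^{(t+1)}=R_f'+\tilde O(\eta\rho_t). \tag{16}$$

We have shown that, for an absolute constant $c$,
$$\rho_{t+1}\le K^c\eta\rho_t,\qquad \max_f\|W_f^{(t+1)}-W_f^{(t)}\|\le K^c\rho_t.$$
By (13), we may enlarge $c$ so that $\mathcal W^{(1)}$ is $K^c\varepsilon$-separating and $\rho_1\le K^c\varepsilon$. Take $\eta=3K^{2c}\varepsilon$, so that $K^c\eta\le1/2$. By induction, the total displacement is at most $2K^{2c}\varepsilon$, and all iterates are $\eta$-separating.

The iterates therefore converge to a normalized, $\eta$-separating point $\mathcal W^\star$ with zero residual. For $C$ large enough, $\rho_{t+1}\le\delta\rho_t$ and
$$\max_f\|W_f^{(t)}-W_f^\star\|\le2K^{2c}\varepsilon\,(3K^{3c}\varepsilon)^{t-1}\le\delta^t.$$

### D. The Limit Is the Global Minimizer

Since every $S_f$ is positive definite, $\ell$ has compact sublevel sets and attains its minimum. Let $\mathcal W$ be any global minimizer. It is normalized. We show that it equals $\mathcal W^\star$ up to symmetries.

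*1) The filters are bounded.* Put $y_{kfn}=w_{kf}^Hs_{fn}$. By Lemma 1(a,b),
$$\langle|y_{kf}|\rangle\ge\frac{\langle|y_{kf}|^2\rangle}{\max_n|y_{kfn}|}\gtrsim\|w_{kf}\|.$$
Minkowski's inequality gives $1=\langle r_k\rangle^2\ge F^{-1}\sum_f\langle|y_{kf}|\rangle^2$. Hence $F^{-1}\sum_f\|w_{kf}\|^2\lesssim1$, and so $r_{kn}\lesssim1$.

Optimality under scaling of $w_{kf}$ alone gives $\langle|y_{kf}|^2/r_k\rangle=1$, with the convention $0/0=0$. Thus $\|w_{kf}\|\lesssim1$ for every $k,f$.

*2) The average powers are close to a permutation.* Define $p_{kj}$ and $\hat r_k$ from $\mathcal W$ as in (6), and put $p_k=\sum_jp_{kj}$. We have $p_k\lesssim1$, and also $1\le\max_nr_{kn}^2\lesssim p_k$. Lemma 1(c) gives $\|r_k^2-\hat r_k^2\|_N\lesssim\varepsilon$, so
$$\langle\hat r_k\rangle=1+\tilde O(\varepsilon). \tag{17}$$

Let $L=F^{-1}\sum_f\log|\det W_f|^2$. Then $\ell(\mathcal W)=2M-L$, whereas the identity matrices have cost $2M+\tilde O(\varepsilon)$. Hadamard's inequality, for rows and for columns, and Jensen's inequality now give
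$$-\tilde O(\varepsilon)\le L\le\min\Big\{\sum_k\log p_k,\ \sum_j\log\sum_kp_{kj}\Big\}. \tag{18}$$

The sequence $b_k=p_k^{-1/2}\sum_jp_{kj}\sigma_j$ has mean $\sqrt{p_k}$. By Lagrange's identity,
$$\hat r_k^2-b_k^2=p_k^{-1}\sum_{j<l}p_{kj}p_{kl}(\sigma_j-\sigma_l)^2.$$
Divide by $\hat r_k+b_k\lesssim1$, average over $n$, and use Assumption 2. This yields
$$\langle\hat r_k\rangle-\sqrt{p_k}\gtrsim\sum_{j<l}p_{kj}p_{kl}. \tag{19}$$

By (17) and (19), $p_k\le1+\tilde O(\varepsilon)$. Then (18) forces $p_k=1+\tilde O(\varepsilon)$, and (19) gives $p_{kj}p_{kl}\lesssim\varepsilon$ for $j\ne l$. Each row of $(p_{kj})$ is therefore within $\tilde O(\varepsilon)$ of a basis vector.

These basis vectors are distinct. Otherwise some column sum would be $\tilde O(\varepsilon)$, while the product of the other column sums is at most $e^2$, contradicting (18). Permute the outputs so that $(p_{kj})=I+\tilde O(\varepsilon)$.

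*3) Every bin is separated.* From $(a-1)^2\le a^2-1-\log a^2$ and Hadamard's inequality,
$$\frac1F\sum_{kf}(\|w_{kf}\|-1)^2\le\sum_k(p_k-1)-L\lesssim\varepsilon.$$
Choose the phases so that each $W_f$ has a nonnegative diagonal. Then $F^{-1}\sum_f\|W_f-I\|^2\lesssim\varepsilon$.

By Lemma 1(a,b), $r_{kn}=\sigma_{kn}+\tilde O(\sqrt\varepsilon)$ for all $n$, and $V_{kf}=\Lambda_k+\tilde O(\sqrt\varepsilon)$ for all $f$. By (3), each $W_f$ minimizes its own surrogate $Q_f$. In particular $Q_f(W_f)\le Q_f(I)$, and (15) shows that $\mathcal W$ is $\tilde O(\sqrt\varepsilon)$-separating.

*4) Uniqueness.* Adjust the phases, by $\tilde O(\sqrt\varepsilon)$, so that each $W_f(W_f^\star)^{-1}$ has a positive diagonal. Put $d=\max_f\|W_f-W_f^\star\|$.

Both points are normalized, so Lemma 4 gives $V_{kf}=V_{kf}^\star+\tilde O(\sqrt\varepsilon\,d)$. The residual of $W_f^\star$ for the matrices $V_{kf}$ is therefore $\tilde O(\sqrt\varepsilon\,d)$. Since $Q_f(W_f)\le Q_f(W_f^\star)$, (15) gives $d\lesssim\sqrt\varepsilon\,d$. Hence $d=0$, which completes the proof of Theorem 1. ∎

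### E. Proof of Theorem 2

Only (13) needs a new proof. The start is deterministic, so the argument for Lemma 1(a,b) also gives
$$r_{kn}^2=\hat r_{kn}^2+\tilde O(\varepsilon),\qquad \langle Z_f/\hat r_k\rangle=\tilde O(\varepsilon)$$
for all indices, outside negligible events. Thus $V_{kf}=\operatorname{diag}_j(\hat c_{kj})+\tilde O(\varepsilon)$.

Relabel the sources so that the best permutation is the identity. Apply Lemma 3 to $\gamma_{kj}=\log\hat c_{kj}$ with $\Delta=\kappa^{-1}$. The resulting potentials satisfy $e^{|u_k|}\lesssim1$.

Take the base point $\operatorname{diag}_j(\hat c_{jj}^{-1/2})$, and make the substitution used in (12) with $\beta=1$. The matrices in (4) become
$$\operatorname{diag}_j\big(e^{u_k-u_j}\hat c_{kj}/\hat c_{jj}\big)+\tilde O(\varepsilon).$$
The displayed diagonal has $k$th entry one, and its other entries are at least $1+1/(M\kappa)$. By Lemma 2, every exact minimizer is within $\tilde O(\varepsilon)$ of the base point, up to phases. Normalization gives (13). ∎

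## V. Limits of Local Updates

### A. The Rate of Iterative Projection

Let $\theta_-$ and $\theta_+$ be the smallest and largest values of $1/(c_{km}c_{mk})$ over $k\ne m$. They depend only on the envelopes, and $\kappa^{-4}\le\theta_-\le\theta_+\le(1+\kappa^{-3})^{-2}$.

**Proposition 1.** *Under the hypotheses and on the event of Theorem 1, omit step 2 of Algorithm 1 and replace IPA by IP. There are starting points arbitrarily close to $\mathcal W^\star$ for which*
$$\theta_--\delta\le\rho_{t+1}/\rho_t\le\theta_++\delta\qquad\text{for all }t\ge1.$$

*Proof.* The derivation of (16) used only that the displacement and $R_f'$ are $\tilde O(\rho_t)$, and that the diagonal of $R_f'$ is $\tilde O(\eta\rho_t)$. It therefore applies to IP. While the iterates are $\tilde O(\varepsilon)$-separating, each iteration follows the IP rule of Lemma 5 up to $\tilde O(\varepsilon\rho_t)$.

To construct the start, add $\nu$ times row 1 to row 2 of each $W_f^\star$, with $0<\nu\le\varepsilon$, and normalize. By the same derivation, the residual has entries $R_{21}=\nu$ and $R_{12}=c_{21}\nu$ and is otherwise zero, up to $\tilde O(\varepsilon\nu)$. After one iteration,
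$$R_{21}=\nu\big(1/(c_{12}c_{21})-1\big)+\tilde O(\varepsilon\nu).$$
So $\rho_1\ge K^{-c}\rho_0$ for an absolute $c$, which we enlarge until $K^{-c}\le\theta_-/2$.

Suppose that $\rho_t\ge K^{-c}\rho_{t-1}$. The residual entries on and above the diagonal are then $\tilde O(\varepsilon\rho_t)$, so the largest entry lies below the diagonal. The next iteration multiplies each entry below the diagonal by a number in $[\theta_-,\theta_+]$, up to $\tilde O(\varepsilon\rho_t)$.

This proves the claimed bounds and renews the induction hypothesis. The total displacement is $\tilde O(\sum_t\rho_t)=\tilde O(\nu)$, so the iterates remain $\tilde O(\varepsilon)$-separating. ∎

For fixed $M$, $\kappa$ and $\alpha$, the local advantage of IPA over IP is thus unbounded as $\delta\to0$.

### B. A Trap for IPA

The following example is at the population level: frame averages also include the expectation over $g$.

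Take $M=3$, with indices modulo 3, and let the $g_{kfn}$ be uniform random signs. Split the frames into three equal segments. Up to a common scale, let $\tau_j$ equal $1$ on segment $j$ and $\nu>0$ elsewhere.

Fix $1/2<a<1$. In a fraction $a$ of the bins, let output $k$ be source $k$ times $\sqrt{b_0}$. In the others, let it be source $k+1$ times $\sqrt{b_1}$. Then
$$r_k^2=ab_0\tau_k+(1-a)b_1\tau_{k+1}.$$
In source coordinates, $V_{kf}$ is diagonal. Its entry $k+i$ is $h_i=\langle\tau_{k+i}/r_k\rangle$, which does not depend on $k$.

Choose $b_0,b_1$ to minimize $\ell$ within this family. Then $b_0h_0=b_1h_1=1$, so all residuals vanish. As $\nu\to0$, the restricted cost divided by three tends to
$$\tfrac23\big(\sqrt{ab_0}+\sqrt{(1-a)b_1}\big)-a\log b_0-(1-a)\log b_1,$$
and it is coercive uniformly in $\nu$. Hence $b_0\to9a$, $b_1\to9(1-a)$ and $h_2\to\infty$.

For $m\ne k$, the product $(U_k)_{mm}(U_m)_{kk}$ equals $b_0^2h_1h_2$ in the first group of bins and $b_1^2h_0h_2$ in the second. Both exceed one for small $\nu$.

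For an IPA matrix with $t_m=e_m+q_me_k$, the Cauchy–Schwarz inequality gives
$$|\det T|^2\le t_k^HU_kt_k\,\Big(1+\sum_{m\ne k}|q_m|^2/(U_k)_{mm}\Big).$$
Applying $\log x\le x-1$ to both factors, we get
$$J(T)-J(I)\ge\sum_{m\ne k}|q_m|^2\big[(U_m)_{kk}-1/(U_k)_{mm}\big].$$
A minimizer must therefore have $q=0$, and then $t_k=e_k$ up to a phase.

This wrongly permuted configuration is thus fixed by any number of IPA sweeps, and also by IP and ISS, whose blocks are smaller. On the other hand, $h_0<\min(h_1,h_2)$ for small $\nu$. Lemma 2, with $E_k=0$, shows that one exact step returns $W_fA_f=h_0^{-1/2}I$ in every bin, up to phases.

## VI. Conclusion

For sources with shared, bounded and separated envelopes, and with sufficiently many bins and frames, AuxIVA with the Laplace contrast and exact surrogate minimization finds the global minimizer of the IVA cost from a random start with high probability. A global step is needed at most once, and the explicit candidate (5) can supply it. From then on, one IPA sweep with rescaling obeys the same rate bound as exact minimization, whereas IP need not. The population example shows that making the surrogate stationary by repeated IPA sweeps cannot always replace minimizing it globally.

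Three questions remain open: the success probability of unmodified IPA from a random start, the sharp dependence of the sample size on $M$, and the behavior for few bins or nearly constant envelopes.

## Appendix A: Proof of Lemma 1

By Markov's inequality, each event $|g_{kfn}|^2>K^5$ is negligible. Discarding these events gives $\|s_{fn}\|\lesssim1$.

Truncate $Z_{fn}$ to zero when one of its $M$ variables exceeds this level, and then subtract the mean. Since $\mathbb EZ_{fn}=0$, the Cauchy–Schwarz inequality shows that this mean is $\tilde O(\varepsilon)$. It therefore suffices to treat independent centered matrices $Z_{fn}$ of norm $\tilde O(1)$.

We use the matrix Bernstein inequality [21, Thm. 1.6]. Let the $Y_i$ be independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le b$, and let $v$ be the larger of $\|\sum_i\mathbb EY_iY_i^H\|$ and $\|\sum_i\mathbb EY_i^HY_i\|$. Then
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$
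Applying it to the sums over $f$ and over $n$ proves (a) and (b).

For (c), fix $i,j$, and let $\mathbf Z$ be the $N\times F$ matrix with entries $(Z_{fn})_{ij}$. It is the sum of the independent matrices $(Z_{fn})_{ij}e_ne_f^\top$, for which $b\lesssim1$ and $v\lesssim\max(N,F)$. Outside a negligible event,
$$\|\mathbf Z\|\lesssim\sqrt{\max(N,F)}=\varepsilon\sqrt{NF}.$$
Apply $\mathbf Z^\top$ to $h$, apply $\mathbf Z$ to the vector $((X_f)_{ji})_f$, and sum over $i,j$. This gives the two inequalities. ∎

## Appendix B: Proof of Lemma 2

Write $t_k=a_ke_k+v_k$, with $a_k\ge0$ and $v_k\perp e_k$. Put
$$d_k=\big|\|t_k\|-1\big|,\qquad \nu_k=d_k+\|v_k\|,\qquad \rho=\max_k\|E_ke_k\|\le\gamma/8.$$
By Hadamard's inequality and $a^2-1-\log a^2\ge(a-1)^2$,
$$J(T)-J(I)\ge\sum_kd_k^2+\beta\sum_k\big[t_k^H(\Gamma_k+E_k)t_k-(E_k)_{kk}\big].$$

We have $a_k\le1+d_k$ and $|a_k^2-1|\le2d_k+d_k^2+\|v_k\|^2$. The $k$th bracket is therefore at least
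$$\tfrac78\gamma\|v_k\|^2-2\rho a_k\|v_k\|-\rho|a_k^2-1|\ \ge\ \tfrac78\gamma\|v_k\|^2-2\rho\nu_k-\rho\nu_k^2.$$
Since $\beta,\gamma\le1$ and $d_k^2+\|v_k\|^2\ge\nu_k^2/2$, we obtain
$$0\ge\frac{J(T)-J(I)}{\beta}\ge\sum_k\Big(\frac\gamma4\nu_k^2-2\rho\nu_k\Big).$$
By Cauchy–Schwarz, $(\sum_k\nu_k^2)^{1/2}\le8\sqrt M\rho/\gamma$. Finally, $\|t_k-e_k\|\le2\nu_k$. ∎

## Appendix C: Proof of Lemma 3

In the complete directed graph on $\{1,\dots,M\}$, give the arc from $k$ to $j$ the length $a_{kj}=\gamma_{kj}-\gamma_{jj}-\Delta/M$. A simple cycle defines a permutation other than the identity and has at most $M$ arcs. By hypothesis, its length is nonnegative.

Let $u_j$ be the shortest-path distance from node 1 to node $j$. Then $u_j\le u_k+a_{kj}$, which is the claimed inequality. Moreover, $u_1=0$ and $-a_{j1}\le u_j\le a_{1j}$ for $j\ne1$, which gives the bound on $|u_j|$. ∎
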